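\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{myDef}{Definition}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\edge}{\mathrm{edge}}

\title{Boosting-based Construction of Aligned BDDs of Nearly Optimal Size\\ and Its Application to Linear Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be verified with Boolean tools once it has been converted into a small Binary Decision Diagram (BDD). For this purpose, Tang, Hatano and Takimoto gave a boosting algorithm that combines weak hypotheses of edge $\gamma$ into an Aligned BDD (ABDD) with training error $\varepsilon$. Their size bound is at least quadratic in $\tau=\gamma^{-2}\ln(5/\varepsilon)$.

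We give a deterministic boosting algorithm that, under the same assumption, outputs an ABDD of size $O(\tau\ln^2\tau/\ln\ln\tau)$ and width $O(\ln\tau)$. It calls the weak learner $O(\tau)$ times and does not need to know $\gamma$. Every BDD needs $\Omega(\tau)$ nodes in the worst case. Our bound is also smaller, by a factor of $\ln\tau/\ln\ln\ln\tau$, than the bound obtained by evaluating a boosted vote with the smallest known branching programs for majority. The saving comes from making coarse decisions on sparsified copies of the vote. We also convert a linear threshold function with $n$ variables and margin $\rho$, in polynomial time, into an equivalent ABDD of size $O(r\ln^2 r\,\ln(2/\rho))$, where $r=\min\{n,\lfloor1/\rho\rfloor\}$.
\end{abstract}

\noindent\textbf{Keywords:} Boosting $\cdot$ Binary decision diagram $\cdot$ Branching program $\cdot$ Linear threshold function.

\section{Introduction}

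One way to verify a neural network with binary activations is to replace every neuron by an equivalent Binary Decision Diagram (BDD) and then reason about the resulting Boolean expression~\cite{ShiSDC20}. The cost of this approach depends on the size of the diagrams. For a neuron with $n$ inputs, the ordered diagrams of Chan and Darwiche~\cite{ChanD03} have size $O(2^{n/2})$.

Tang, Hatano and Takimoto~\cite{THT23} proposed to build the diagrams by boosting. They introduced Aligned BDDs (ABDDs), in which all nodes of one layer query the same hypothesis, and adapted the algorithm of Mansour and McAllester~\cite{MM02} to them. Their main theorem states that, if hypotheses of edge $\gamma$ are always available, training error $\varepsilon$ is attained by an ABDD of size
\[
O\!\left(\frac{\ln(1/\varepsilon)}{\gamma^4}\Bigl(\ln\frac1\varepsilon+\ln\frac1\gamma\Bigr)\right).
\]
Throughout the paper we write
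\[
\tau=\frac{\ln(5/\varepsilon)}{\gamma^2}.
\]
A majority vote of $O(\tau)$ hypotheses attains the same error~\cite{Freund95}, so the bound above is at least quadratic in the size of a vote.

A better bound follows by combining known results. Sinha and Thathachar~\cite{ST97} compute the majority of $N$ bits by an oblivious branching program of size $O(N\ln^3N/(\ln\ln N\ln\ln\ln N))$, and such a program, applied to a boosted vote, is an ABDD. We have not seen this combination stated, but it gives the best bound that we can derive from the literature, and we take it as our benchmark.

In this paper, we give a boosting algorithm whose ABDD has size $O(\tau\ln^2\tau/\ln\ln\tau)$ and width $O(\ln\tau)$ (Theorem~\ref{mainth}). With a larger width, the same algorithm attains the optimal depth $O(\tau)$ together with size $O(\tau^{1+\delta})$, for any fixed $\delta>0$. Table~\ref{tab1} compares the bounds.

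The improvement over the benchmark has the following source. A narrow diagram can measure a vote at one scale at a time, and a logarithmic number of scales have to be examined. An exact program reads the whole vote at each of them. We show that, on all but a small fraction of the sample, the $j$-th scale needs only a $2^{-j}$ fraction of the hypotheses. All the scales together then cost a constant times as much as the finest one.

\begin{table}[h]
\centering
\caption{Size of a diagram with training error $\varepsilon$ built from hypotheses of edge $\gamma$.}
\label{tab1}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Method & DD type & Size\\ \hline
Mansour and McAllester~\cite{MM02} & BDD & $O(\tau^2+\tau\gamma^{-2}\ln(1/\gamma))$\\ \hline
Tang, Hatano and Takimoto~\cite{THT23} & ABDD & $O(\tau^2+\tau\gamma^{-2}\ln(1/\gamma))$\\ \hline
Long and Servedio~\cite{LS05} & BDD & $O(\tau^2)$\\ \hline
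Majority vote~\cite{Freund95} with~\cite{ST97} & ABDD & $O(\tau\ln^3\tau/(\ln\ln\tau\,\ln\ln\ln\tau))$\\ \hline
Ours (Theorem~\ref{mainth}) & ABDD & $O(\tau\ln^2\tau/\ln\ln\tau)$\\ \hline\hline
Lower bound (Proposition~\ref{lower}) & any BDD & $\Omega(\tau)$\\ \hline
\end{tabular}
\end{table}

For a linear threshold function of margin $\rho$, the method of~\cite{THT23} lists all $2^n$ instances and outputs an ABDD of size $O(n\rho^{-4}(n+\ln(1/\rho)))$. One subroutine of our algorithm can be applied directly to the weights. It gives, in polynomial time, an equivalent ABDD whose size is nearly linear in $n$ and logarithmic in $1/\rho$ (Theorem~\ref{ltf}).

Section 2 fixes the definitions and outlines the method. Section 3 presents the boosting algorithm and the main theorem. Section 4 treats linear threshold functions, Section 5 gives lower bounds, and Section 6 concludes. The proofs are in the Appendix.

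\paragraph{Related work}
The boosters of~\cite{MM02,THT23} grow a diagram by splitting and merging nodes. Martingale boosting~\cite{LS05,LS08} lets the diagram track a random walk. We instead compute a vote first, by AdaBoost~\cite{FS97} with a reduced step size, and bound its margins by the argument of Schapire et al.~\cite{SFBL98}.

The closest earlier construction is that of Sinha and Thathachar~\cite{ST97}. The idea of reading the input repeatedly modulo small primes, and of narrowing the range of the sum by approximate Chinese remaindering, is theirs. Our subroutine $\mathit{Test}$ and Theorem~\ref{ltf} carry this idea over to real weights. Sparsifying a vote by sampling appears in~\cite{SFBL98}. Repeated halving and the hyperbolic cosine potential are standard in discrepancy theory~\cite{Spencer77,Chazelle00}. What is new in the main theorem is the use of a different sparsification at each scale of the diagram.

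Some threshold functions need ordered BDDs of exponential size under every variable order~\cite{HTKY97}, whereas polynomial size is known to suffice when the variables may be read repeatedly~\cite{Bollig09}. Our lower bound for boosting is the usual argument about a biased coin, and it parallels Freund's bound on the number of boosting rounds~\cite{Freund95}. Memory lower bounds for the coin problem with several passes in one fixed order are proved in~\cite{BGLWWZ24}.

\section{Preliminaries}

\subsection{Definition of BDD and ABDD}
Let $\calH$ be a set of functions from $\{-1,1\}^n$ to $\{-1,1\}$. A \emph{BDD over $\calH$} is a rooted directed acyclic graph $T$ with two leaves, labeled $-1$ and $1$. Every internal node is labeled by some $h\in\calH$ and has one outgoing $(+1)$-edge and one outgoing $(-1)$-edge, which may have the same head. An instance $x$ starts at the root and leaves a node labeled $h$ along its $h(x)$-edge. The label of the leaf that it reaches is $h_T(x)$. The \emph{size} of $T$ is the number of internal nodes. When $\calH$ is not mentioned, it consists of the variables $x_1,\dots,x_n$.

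The depth of a node is the length of a longest path to it from the root. A BDD is an \emph{ABDD} if internal nodes of equal depth have equal labels~\cite{THT23}. A hypothesis may label many depths. The ABDDs that we construct are moreover \emph{layered}: the internal nodes of each depth form a layer, and every edge goes to the next layer or to a leaf. The \emph{depth} of a layered ABDD is its number of layers, and its \emph{width} is the size of its largest layer.

In running times we charge unit cost for evaluating a hypothesis and for an operation on real numbers, including rounding, square roots and exponentials. Inside asymptotic notation, a logarithm smaller than $1$ is read as $1$.

\subsection{Small Primes}
We need primes whose product is large and whose reciprocals have a small sum.

\begin{prop}\label{primes}
There is an absolute constant $c\ge8$ with the following property. Let $r\ge1$ be an integer, let $W\ge c\ln(2r)$, and put $k=1+\lceil\ln(2r)/\ln(W/2)\rceil$. Then $(W/2,W]$ contains at least $k$ primes, the product of any $k$ of them is at least $rW$, and
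\[
k\le 2+\frac{2\ln(2r)}{\ln W},\qquad \frac{k+1}{W}\le\frac1{32\ln W}.
\]
\end{prop}

The letter $c$ denotes this constant from now on.

\subsection{Overview of our method}
The algorithm has three phases.
(i) It computes a weighted vote $F$ of $N=O(\tau)$ hypotheses that has a large margin on most of the sample.
(ii) It halves the number of terms repeatedly and obtains votes $F_0=F,F_1,F_2,\dots$. On most of the sample, $F_j$ is within a tolerance $B_j$ of $F$, where $B_j$ grows roughly like $2^{j/2}$.
(iii) For each $j$ it builds a narrow diagram that either finds the sign of $F_j(x)$, certifying $|F_j(x)|>B_j$, or reports that $|F_j(x)|\le2B_j$.

The diagrams in (iii) use modular arithmetic, so they are reliable only if $|F_j(x)|$ is already known to be small. We therefore run them from the coarsest scale to the finest. An undecided answer at one scale supplies the bound needed at the next.

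\section{Boosting}

\subsection{Problem Setting}
The setting is that of~\cite{THT23}. We are given a sequence $S$ of $m$ instances labeled by a target $f:\{-1,1\}^n\to\{-1,1\}$, and a number $0<\varepsilon<1$. Let $U$ be the uniform distribution over the entries of $S$. The goal is a small ABDD $T$ over $\calH$ with $\Pr_U\{h_T(x)\ne f(x)\}\le\varepsilon$.

\begin{myDef}[Weak Hypothesis Assumption]
Let $0<\gamma\le1$. The set $\calH$ satisfies $\gamma$-WHA for $f$ if, for every distribution $d$ over $\{-1,1\}^n$, some $h\in\calH$ has $\edge_{d,f}(h)=\E_{x\sim d}[f(x)h(x)]\ge\gamma$.
\end{myDef}

A \emph{weak learner} receives a distribution $d$ over $S$ and returns such an $h$. As in~\cite{THT23}, it can be implemented by maximizing the edge over $\calH$.

A \emph{vote} with $r$ terms is an expression $F=\sum_{t=1}^r\beta_tg_t$ with $\beta_t>0$ and $g_t\in\calH$. We regard it as a list, so equal hypotheses are not merged, and we put $Q(F)=\sum_t\beta_t^2$.

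\subsection{Our Boosting Algorithm}
Algorithm~\ref{alg1} uses two subroutines.
\begin{description}
\item[Halve:] It pairs the terms of a vote and moves the whole weight of each pair onto one of its two hypotheses. The choices are made greedily, so that the value of the vote changes little on the sample (Algorithm~\ref{alghalve}).
\item[Test:] It builds a \emph{block}, that is, a layered ABDD with three exits $-1,0,1$ in place of leaves. A node of the block is a point of the circle $\mathbb{R}/\mathbb{Z}$. Each pass over the terms rotates this point on a coarse grid. The rotations of all passes add up to a small rotation that is nearly proportional to the vote (Algorithm~\ref{algtest}).
\end{description}

\begin{algorithm}[h]
\caption{Multiscale ABDD Boosting}\label{alg1}
\textbf{Input:} a sample $S$ labeled by $f$, a weak learner, and $\varepsilon\in(0,1)$.\\
\textbf{Output:} a layered ABDD $T$.
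\begin{algorithmic}[1]
\STATE Let $L=\ln(5/\varepsilon)$, $F=0$, $V=0$ and $t=0$.
\REPEAT
\STATE Increase $t$ by one and let $d_t(x)\propto U(x)\exp(-f(x)F(x))$.
\STATE Get $h_t$ from the weak learner on $d_t$. Let $\gamma_t=\edge_{d_t,f}(h_t)$ and $\alpha_t=\gamma_t/14$.
\STATE Update $F\leftarrow F+\alpha_th_t$ and $V\leftarrow V+\alpha_t^2$.
\UNTIL{$V\ge L$}
\STATE Let $N=t$, $J=\lceil\log_2N\rceil$ and $F_0=F$. Choose $W\ge c\ln(2N)$.
\STATE (\textbf{Halve}) For $j=0,\dots,J-1$, let $F_{j+1}=\mathit{Halve}(F_j,\,2^jV,\,L+j)$.
\STATE (\textbf{Test}) For $j=0,\dots,J$, let $B_j=6\sqrt{2^jV(L+j)}$ and $T_j=\mathit{Test}(F_j,B_j,W)$.
\STATE Identify the exits $\pm1$ of every block with the leaves $\pm1$. For $j\ge1$, identify exit $0$ of $T_j$ with the root of $T_{j-1}$. Identify exit $0$ of $T_0$ with the leaf $1$.
\STATE Output the resulting diagram $T$, whose root is that of $T_J$.
\end{algorithmic}
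\end{algorithm}

\begin{algorithm}[h]
\caption{$\mathit{Halve}(F,V,\lambda)$}\label{alghalve}
\textbf{Input:} a vote $F=\sum_{t=1}^r\beta_tg_t$, and numbers $V\ge Q(F)$ and $\lambda>0$.\\
\textbf{Output:} a vote $F'$ with $\lceil r/2\rceil$ terms.
\begin{algorithmic}[1]
\STATE Let $\eta=\sqrt{\lambda/V}$ and $\Delta=0$, and let $F'$ be empty.
\FOR{$s=1,\dots,\lfloor r/2\rfloor$}
\STATE Let $\beta'_s=\beta_{2s-1}+\beta_{2s}$. For $i\in\{2s-1,2s\}$, let $X_i=\beta'_sg_i-\beta_{2s-1}g_{2s-1}-\beta_{2s}g_{2s}$.
\STATE Choose $i\in\{2s-1,2s\}$ minimizing $\E_U\cosh(\eta(\Delta+X_i))$.
\STATE Append $\beta'_sg_i$ to $F'$ and update $\Delta\leftarrow\Delta+X_i$.
\ENDFOR
\STATE If $r$ is odd, append $\beta_rg_r$ to $F'$. Output $F'$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\mathit{Test}(F,B,W)$}\label{algtest}
\textbf{Input:} $F=b+\sum_{t=1}^r\beta_tg_t$ with arbitrary real $b$ and $\beta_t$, a scale $B>0$, and $W\ge c\ln(2r)$.\\
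\textbf{Output:} a block with exits $-1,0,1$.
\begin{algorithmic}[1]
\STATE Take distinct primes $p_1,\dots,p_k\in(W/2,W]$ as in Proposition~\ref{primes}. Let $M=p_1\cdots p_k$, and let $u_i$ be the inverse of $M/p_i$ modulo $p_i$.
\STATE Let $\Lambda=16B\ln W$, and let $a_t$ be an integer nearest to $M\beta_t/\Lambda$.
\STATE Create layers $(i,t)$ for $1\le i\le k$ and $1\le t\le r$, in lexicographic order. Layer $(i,t)$ is labeled $g_t$ and has one node for each point of $G_i=\{0,1/p_i,\dots,(p_i-1)/p_i\}\subset\mathbb{R}/\mathbb{Z}$.
\STATE Let the root be a point of layer $(1,1)$ nearest to $b/\Lambda$ on the circle.
\FOR{each node $z$ of each layer $(i,t)$ and each $s\in\{-1,1\}$}
\STATE Let $z'=z+s\,u_ia_t/p_i$, represented in $[-1/2,1/2)$.
\STATE If $t<r$, the $s$-edge of $z$ goes to $z'$ in layer $(i,t+1)$.
\STATE If $t=r$ and $i<k$, it goes to a point of layer $(i+1,1)$ nearest to $z'$ on the circle.
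\STATE If $t=r$ and $i=k$, it goes to exit $1$ if $\Lambda z'>3B/2$, to exit $-1$ if $\Lambda z'<-3B/2$, and to exit $0$ otherwise.
\ENDFOR
\STATE Delete the internal nodes to which there is no path from the root, and output the block.
\end{algorithmic}
\end{algorithm}

\subsection{Analyses}

The first phase produces a vote whose margins are large compared with the Euclidean norm of its weights.

\begin{lemma}\label{margin}
Under $\gamma$-WHA, the loop of Algorithm~\ref{alg1} stops after $N\le\lceil196\tau\rceil$ rounds. At that point $Q(F)=V$ and $\Pr_U\{f(x)F(x)\le12\sqrt{VL}\}\le e^{-L}$.
\end{lemma}

The next two lemmas describe the subroutines.

\begin{lemma}\label{halve}
$\mathit{Halve}(F,V,\lambda)$ runs in time $O(rm)$. Its output satisfies $Q(F')\le2V$ and
\[
\Pr_U\bigl\{|F'(x)-F(x)|>2\sqrt{V\lambda}\bigr\}\le2e^{-\lambda}.
\]
\end{lemma}

\begin{lemma}\label{test}
The block $\mathit{Test}(F,B,W)$ has width at most $W$ and depth $kr$, where $k\le2+2\ln(2r)/\ln W$. It is built in time $O(krW)$. For every $x$ with $|F(x)|\le5B\ln W$, the following hold.
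\begin{enumerate}
\item[(i)] If $x$ reaches exit $s\in\{-1,1\}$, then $sF(x)>B$.
\item[(ii)] If $x$ reaches exit $0$, then $|F(x)|\le2B$.
\end{enumerate}
\end{lemma}

The key lemma says that the chain of blocks recovers the sign of the original vote wherever its margin is large, apart from a set of small probability. It applies to any vote and does not use WHA.

\begin{lemma}\label{chain}
Let $F$ be a vote with $N$ terms, and let $V\ge Q(F)$ and $L\ge1$. Then lines 7--11 of Algorithm~\ref{alg1} produce a layered ABDD $T$ of width at most $W$ and depth at most $6N(1+\ln(2N)/\ln W)$ such that
\[
\Pr_U\{h_T(x)\ne f(x)\}\le\Pr_U\bigl\{f(x)F(x)\le12\sqrt{VL}\bigr\}+4e^{-L}.
\]
\end{lemma}

Lemmas~\ref{margin} and~\ref{chain} give the main theorem.

\begin{theorem}\label{mainth}
Let $S$ be a sample of $m$ instances labeled by $f$, let $\calH$ satisfy $\gamma$-WHA for $f$, and let $\tau=\gamma^{-2}\ln(5/\varepsilon)$. Algorithm~\ref{alg1} calls the weak learner $N=O(\tau)$ times and outputs a layered ABDD $T$ with $\Pr_U\{h_T(x)\ne f(x)\}\le\varepsilon$.
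\begin{enumerate}
\item[(a)] With $W=c\ln(2N)$, the width of $T$ is $O(\ln\tau)$ and its size is
\[
O\!\left(\frac{\tau\ln^2\tau}{\ln\ln\tau}\right).
\]
\item[(b)] With $W=\max\{c\ln(2N),N^\delta\}$ for a fixed $\delta>0$, the depth of $T$ is $O(\tau)$ and its size is $O(\tau^{1+\delta})$. Here the constants depend on $\delta$.
\end{enumerate}
In both cases the time spent outside the weak learner is $O(\tau m)$ plus the stated size bound.
\end{theorem}

The algorithm is deterministic and never uses the value of $\gamma$. It also profits from large edges: the bounds remain true with $\tau$ replaced by $N$, which is the first index with $\sum_{t\le N}\gamma_t^2\ge196\ln(5/\varepsilon)$.

\section{ABDD Construction}

Let $f(x)=\sigma(w\cdot x+b)$ be a linear threshold function, where $\sigma(z)=1$ for $z\ge0$ and $\sigma(z)=-1$ otherwise. We assume that $f$ is not constant. The pair $(w,b)$ has \emph{margin at least $\rho$} if $|w\cdot x+b|\ge\rho\|w\|_1$ for all $x\in\{-1,1\}^n$. The function $f$ has margin at least $\rho$ if some pair representing it does.

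Here the vote is already given, so no sample is needed. To be correct on every instance, we omit the halving and apply $\mathit{Test}$ to the same affine form at every scale.

\begin{theorem}\label{ltf}
Given $\rho>0$ and a pair $(w,b)$ of margin at least $\rho$, let $r=\min\{n,\lfloor1/\rho\rfloor\}$. One can construct a layered ABDD equivalent to $f$, of width $O(\ln r)$ and size
\[
O\!\left(\frac{r\ln^2r}{\ln\ln r\,\ln\ln\ln r}\,\ln\frac2\rho\right),
\]
in time $O(n)$ plus this size bound.
\end{theorem}

Unlike the method of~\cite{THT23}, this construction takes a lower bound on the margin as input. If $w$ and $b$ are integral, we can always replace $b$ by $b+1/2$ and use $\rho=1/(2\|w\|_1)$. For the majority function, Theorem~\ref{ltf} gives the same bound as~\cite{ST97}.

Every linear threshold function of $n$ variables has a representation by integers of absolute value $2^{O(n\ln n)}$~\cite{MTT61}. It therefore has margin $2^{-O(n\ln n)}$, and Theorem~\ref{ltf} yields a bound that needs no margin assumption.

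\begin{corollary}\label{all}
Every linear threshold function of $n$ variables has an equivalent layered ABDD of width $O(\ln n)$ and size $O(n^2\ln^3n/(\ln\ln n\,\ln\ln\ln n))$.
\end{corollary}

\section{Lower Bounds}

The two bounds in this section use standard arguments. They hold for all BDDs, aligned or not.

\begin{prop}\label{lower}
For all $0<\gamma\le1/8$ and $0<\varepsilon\le1/16$, there are $n$, a target $f$, a set $\calH$ satisfying $\gamma$-WHA for $f$, and a sample $S$ with the following property. Every BDD over $\calH$ with training error at most $\varepsilon$ has a path that contains at least $\ln(1/(8\varepsilon))/(32\gamma^2)=\Omega(\tau)$ distinct hypotheses.
\end{prop}

Hence the number of hypotheses used in Theorem~\ref{mainth} and the depth in part (b) are optimal up to constants. The size in part (a) is optimal up to a factor $O(\ln^2\tau/\ln\ln\tau)$.

\begin{prop}\label{lowerltf}
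Let $n\ge2$, $0<\rho\le1/2$ and $r=\min\{n,\lfloor1/\rho\rfloor\}$. Some linear threshold function of $n$ variables with margin at least $\rho$ requires BDDs of size $\Omega(r\min\{r,\ln(2/\rho)\}/\ln r)$.
\end{prop}

The proof of Theorem~\ref{ltf} shows that a function of margin at least $\rho$ depends on at most $r$ variables, so Corollary~\ref{all} applies to it with $r$ in place of $n$. Thus the worst-case size of both BDDs and ABDDs for these functions is $r\min\{r,\ln(2/\rho)\}$, up to powers of $\ln r$.

\section{Conclusion}

Under the weak hypothesis assumption, an ABDD can be almost as small as a majority vote: $O(\tau\ln^2\tau/\ln\ln\tau)$ nodes suffice, and $\Omega(\tau)$ nodes are necessary. We do not know whether the remaining factor can be removed. Our results are asymptotic. We have not optimized the constants or run experiments, and for neurons with few inputs the earlier methods may well give smaller diagrams.

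\clearpage
\section{Appendix}

\subsection{Proof of Proposition~\ref{primes}}
\begin{proof}
By Chebyshev's estimates, there is an absolute constant $c_0>0$ such that $(W/2,W]$ contains at least $c_0W/\ln W$ primes for every $W\ge2$. For $c\ge8$ we have $W\ge c\ln2>4$, and hence $\ln(W/2)\ge(\ln W)/2$. This gives $k\le2+2\ln(2r)/\ln W$. Since $\ln(2r)\le W/c$, it follows that
\[
k+1\le\left(\frac{3\ln W}{W}+\frac2c\right)\frac{W}{\ln W}.
\]
If $c$ is large enough, the factor in parentheses is at most $\min\{c_0,1/32\}$ for all $W\ge c\ln2$. Then there are at least $k$ primes in $(W/2,W]$, and $(k+1)/W\le1/(32\ln W)$. The product of $k$ of these primes is at least $(W/2)^k\ge(W/2)\cdot2r=rW$.
\end{proof}

\subsection{Proof of Lemma~\ref{margin}}
\begin{proof}
Every round increases $V$ by $\gamma_t^2/196\ge\gamma^2/196$, so $N\le\lceil196L/\gamma^2\rceil=\lceil196\tau\rceil$. The equality $Q(F)=V$ holds by construction.

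For $0\le\alpha\le1$ we have $\cosh\alpha\le1+\alpha^2$ and $\sinh\alpha\ge\alpha$. As $\gamma_t=14\alpha_t$,
\[
Z_t:=\E_{d_t}e^{-\alpha_tfh_t}=\cosh\alpha_t-\gamma_t\sinh\alpha_t\le1-13\alpha_t^2\le e^{-13\alpha_t^2}.
\]
By the definition of $d_t$, round $t$ multiplies $\E_Ue^{-fF}$ by $Z_t$. Thus $\E_Ue^{-fF}\le e^{-13V}$ when the loop stops. At that point $V\ge L$, so $\sqrt{VL}\le V$, and Markov's inequality gives
\[
\Pr_U\{fF\le12\sqrt{VL}\}\le\Pr_U\{fF\le12V\}\le e^{12V}e^{-13V}\le e^{-L}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{halve}}
\begin{proof}
We store the values of $\Delta$ on $S$, so each pair takes time $O(m)$. The inequality $(\beta_{2s-1}+\beta_{2s})^2\le2(\beta_{2s-1}^2+\beta_{2s}^2)$ gives $Q(F')\le2Q(F)\le2V$.

Consider step $s$, and suppose that $i\in\{2s-1,2s\}$ is drawn with probability $\beta_i/\beta'_s$. For fixed $x$, the random variable $X_i(x)$ has mean zero and lies in an interval of length $2\beta'_s$. Hoeffding's lemma gives $\E_ie^{\pm\eta X_i(x)}\le e^{\eta^2(\beta'_s)^2/2}$. Therefore
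\[
\E_i\,\E_U\cosh(\eta(\Delta+X_i))\le e^{\eta^2(\beta'_s)^2/2}\,\E_U\cosh(\eta\Delta).
\]
The index chosen by the algorithm does at least as well as this average. Initially $\Delta=0$, and at the end $\Delta=F'-F$. Hence
\[
\E_U\cosh(\eta(F'-F))\le e^{\eta^2Q(F')/2}\le e^{\eta^2V}=e^{\lambda}.
\]
If $|F'(x)-F(x)|>2\sqrt{V\lambda}$, then $\cosh(\eta(F'(x)-F(x)))\ge e^{2\lambda}/2$. By Markov's inequality this event has probability at most $2e^{-\lambda}$.
\end{proof}

\subsection{Proof of Lemma~\ref{test}}
\begin{proof}
There are $kr$ layers, each with one label and at most $W$ nodes, and every edge goes to the next layer or to an exit. The bound on $k$ is in Proposition~\ref{primes}. The primes can be found by a linear-time sieve, each $u_i$ takes time $O(W)$, and each edge takes constant time. So the block is built in time $O(krW)$.

The integer $\sum_iu_iM/p_i$ is congruent to $1$ modulo each of the primes, and hence modulo $M$. Therefore
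\begin{equation}\label{crt}
\sum_{i=1}^k\frac{u_i}{p_i}\equiv\frac1M\pmod1.
\end{equation}
Fix $x$ and consider the integer $A=\sum_ta_tg_t(x)$. Along the path of $x$, the layers $(i,1),\dots,(i,r)$ add exactly $u_iA/p_i$ to the current point of the circle. The point is rounded $k$ times: once to $G_1$ at the root, and once on entering each later grid. Rounding to $G_i$ moves it by at most $1/(2p_i)\le1/W$. By~\eqref{crt}, the point $z'$ that determines the exit satisfies
\[
z'\equiv\frac b\Lambda+\frac AM+e_1\pmod1,\qquad|e_1|\le\frac kW.
\]
By the choice of the $a_t$,
\[
\left|\frac b\Lambda+\frac AM-\frac{F(x)}\Lambda\right|\le\frac r{2M}\le\frac1{2W}.
\]
Together with Proposition~\ref{primes}, these give
\[
z'\equiv\frac{F(x)}\Lambda+e_2\pmod1,\qquad|e_2|\le\frac{k+1}W\le\frac1{32\ln W}.
\]
Now assume $|F(x)|\le5B\ln W$. Since $\ln W\ge1$, we have $|F(x)/\Lambda+e_2|\le5/16+1/32<1/2$. As $z'\in[-1/2,1/2)$, the last congruence is an equality of real numbers. Consequently
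\[
|\Lambda z'-F(x)|=\Lambda|e_2|\le B/2.
\]
Exit $s\in\{-1,1\}$ is taken only if $s\Lambda z'>3B/2$, which implies $sF(x)>B$. Exit $0$ is taken only if $|\Lambda z'|\le3B/2$, which implies $|F(x)|\le2B$.
\end{proof}

\subsection{Proof of Lemma~\ref{chain}}
\begin{proof}
By Lemma~\ref{halve} and induction, $F_j$ has $r_j=\lceil N/2^j\rceil$ terms and $Q(F_j)\le2^jV$. So all calls of the two subroutines have valid inputs, and $r_J=1$. Every exit $0$ is entered only from the last layer of its block, so the chain of blocks is a layered ABDD. Its width is at most $W$. Since $\sum_{j=0}^Jr_j\le2N+J+1\le3N$, Lemma~\ref{test} gives the bound on the depth.

Put $D_j=2\sqrt{2^jV(L+j)}$, so that $B_j=3D_j$. As $L\ge1$,
\begin{equation}\label{ratio}
\sqrt2\le\frac{D_{j+1}}{D_j}\le2.
\end{equation}
Call $x$ \emph{good} if $|F_{j+1}(x)-F_j(x)|\le D_j$ for all $0\le j<J$. By Lemma~\ref{halve},
\[
\Pr_U\{x\text{ is not good}\}\le\sum_{j\ge0}2e^{-L-j}\le4e^{-L}.
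\]
It remains to show that every good $x$ with $f(x)F(x)>12\sqrt{VL}=2B_0$ is classified correctly. Fix such an $x$. By~\eqref{ratio}, for every $0\le j\le J$,
\begin{equation}\label{close}
|F_j(x)-F(x)|\le\sum_{i<j}D_i\le\frac{D_j}{\sqrt2-1}\le B_j.
\end{equation}

We claim that $|F_j(x)|\le5B_j$ whenever $x$ enters $T_j$, and we prove this by downward induction on $j$. The vote $F_J$ has one term, so $|F_J(x)|=\sqrt{Q(F_J)}\le\sqrt{2^JV}\le B_J$. If $x$ enters $T_j$ with $j<J$, then it has left $T_{j+1}$ by exit $0$. By the induction hypothesis and $\ln W\ge1$, Lemma~\ref{test}(ii) applies to $T_{j+1}$ and gives $|F_{j+1}(x)|\le2B_{j+1}\le4B_j$. Since $x$ is good, $|F_j(x)|\le4B_j+D_j\le5B_j$. This proves the claim.

Thus Lemma~\ref{test} applies in every block that $x$ enters. The instance cannot leave $T_0$ by exit $0$, because $|F_0(x)|>2B_0$. So it leaves some $T_j$ by an exit $s\in\{-1,1\}$, and then $sF_j(x)>B_j$. By~\eqref{close}, $sF(x)>0$. Since also $f(x)F(x)>0$, we conclude that $h_T(x)=s=f(x)$.
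\end{proof}

\subsection{Proof of Theorem~\ref{mainth}}
\begin{proof}
We have $L=\ln(5/\varepsilon)>1$. By Lemmas~\ref{margin} and~\ref{chain}, the algorithm makes $N=O(\tau)$ calls, and the training error is at most $5e^{-L}=\varepsilon$. The width is at most $W$, and the depth is at most $D=6N(1+\ln(2N)/\ln W)$. So the size is at most $DW$.

In case (a), $W=O(\ln N)$ and $D=O(N\ln N/\ln\ln N)$, so $DW=O(N\ln^2N/\ln\ln N)$. In case (b), $\ln W\ge\max\{1,\delta\ln N\}$ and $W=O(N^\delta)$, so $D=O(N)$ and $DW=O(N^{1+\delta})$. Substituting $N=O(\tau)$ gives the stated bounds.

Outside the weak learner, the loop takes time $O(Nm)$. The calls of $\mathit{Halve}$ take time $O(m\sum_jr_j)=O(Nm)$, and the calls of $\mathit{Test}$ take time $O(DW)$.
\end{proof}

\subsection{Proof of Theorem~\ref{ltf}}
\begin{proof}
Scale $(w,b)$ so that $\|w\|_1=1$. Since $f$ is not constant, $|b|\le1$. If flipping $x_i$ changes $f$ at some instance, then it changes $w\cdot x+b$ by at least $2\rho$, so $|w_i|\ge\rho$. We may therefore substitute $1$ for every variable with $|w_i|<\rho$ without changing $f$. This leaves an affine form $F$ in at least one and at most $r$ variables such that
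\[
\rho\le f(x)F(x)\le2\qquad\text{for all }x.
\]

Let $W=c\ln(2r)$, $\kappa=\ln W$, $B_j=(2\kappa)^{-j}$ and $J=1+\lfloor\ln(2/\rho)/\ln(2\kappa)\rfloor$. Then $2B_J<\rho$. Chain the blocks $\mathit{Test}(F,B_j,W)$ for $j=1,\dots,J$ in this order. The exits $\pm1$ are the leaves, and exit $0$ leads to the next block, or to an arbitrary leaf if $j=J$.

Every $x$ that enters block $j$ satisfies $|F(x)|\le2B_{j-1}=4\kappa B_j$. For $j=1$ this says $|F(x)|\le2$, and for larger $j$ it follows inductively from Lemma~\ref{test}(ii). So Lemma~\ref{test} applies in every block entered. No instance takes exit $0$ of the last block, since $|F(x)|\ge\rho>2B_J$. By Lemma~\ref{test}(i), the diagram computes $f$.

Each block has size $O(r\ln^2r/\ln\ln r)$ and is built within the same time bound. We have $2/\rho\ge2r$ and $\ln(2\kappa)=\Theta(\ln\ln\ln r)$, so $J=O(\ln(2/\rho)/\ln\ln\ln r)$. Multiplying the two bounds proves the theorem.
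\end{proof}

\subsection{Proof of Proposition~\ref{lower}}
\begin{proof}
Choose an integer $K$ with $e^{-\gamma^2K/2}\le\varepsilon$, and a rational $\beta$ with $2\gamma\le\beta\le4\gamma$. Let $n=K+1$, write $x=(y,z_1,\dots,z_K)$, and let $f(x)=y$. Call $x$ \emph{regular} if $y\sum_iz_i\ge\gamma K$. Let $h_i(x)=z_i$ if $x$ is regular and $h_i(x)=y$ otherwise, and put $\calH=\{h_1,\dots,h_K\}$. Then $\frac1K\sum_if(x)h_i(x)\ge\gamma$ for every $x$. Averaging this inequality over a distribution shows that $\gamma$-WHA holds.

Let $y$ be uniform and, given $y$, let the $z_i$ be independent with mean $\beta y$. All probabilities are rational, so this is the distribution $U$ of a sample $S$ with suitable repetitions. By Hoeffding's inequality, $x$ fails to be regular with probability at most $e^{-\gamma^2K/2}\le\varepsilon$.

Let $T$ be a BDD over $\calH$ with error at most $\varepsilon$, and let $D\le K$ be the largest number of distinct hypotheses on a path. Replacing each label $h_i$ by $z_i$ gives a BDD with error at most $2\varepsilon$. Unfold it into a decision tree, remove repeated queries, and add dummy queries so that every branch reads exactly $D$ distinct variables $z_i$.

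Let $P_\pm(\ell)$ be the probability of reaching the leaf $\ell$ of this tree given $y=\pm1$. Each of the $2^D$ leaves satisfies $P_+(\ell)P_-(\ell)=((1-\beta^2)/4)^D$. By the Cauchy--Schwarz inequality and $\sum_\ell\max\{P_+(\ell),P_-(\ell)\}\le2$,
\[
(1-\beta^2)^D=\Bigl(\sum_\ell\sqrt{P_+(\ell)P_-(\ell)}\Bigr)^2\le2\sum_\ell\min\{P_+(\ell),P_-(\ell)\}\le8\varepsilon.
\]
The last step holds because the error of the tree is at least $\frac12\sum_\ell\min\{P_+(\ell),P_-(\ell)\}$. Since $\beta\le1/2$, we have $1-\beta^2\ge e^{-2\beta^2}\ge e^{-32\gamma^2}$. Hence $D\ge\ln(1/(8\varepsilon))/(32\gamma^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{lowerltf}}
\begin{proof}
Note that $r\ge2$. Suppose first that $1/\rho\le4n^2$. Then $\ln(2/\rho)=O(\ln r)$, so it suffices to prove a bound of $\Omega(r)$. Let $r'$ be the largest odd integer not exceeding $r$. The majority of $r'$ variables has margin at least $1/r'\ge\rho$. It depends on all these variables, so it needs at least $r'\ge r/2$ nodes.

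Now suppose that $1/\rho>4n^2$, so that $r=n$. Let $q=\min\{\lfloor n/2\rfloor,\lfloor\log_2(1/(n\rho))\rfloor\}$. Since $1/(n\rho)>2/\sqrt\rho$, we have $q\ge1$ and $q=\Omega(\min\{n,\ln(2/\rho)\})$. Write $\xi_i=(1+x_i)/2$. For $v\in\{0,\dots,2^q-1\}^{n-q}$, define
\[
f_v(x)=\sigma\Bigl(\sum_{i=1}^{n-q}v_i\xi_i-\sum_{j=1}^q2^{j-1}\xi_{n-q+j}+\frac12\Bigr).
\]
The argument of $\sigma$ always has absolute value at least $1/2$, and its coefficient vector with respect to $x$ has $\ell_1$-norm at most $n2^{q-1}$. So $f_v$ has margin at least $1/(n2^q)\ge\rho$.

The functions $f_v$ are distinct. Indeed, set $\xi_i=1$ and set the other bits among the first $n-q$ to $0$. Then $v_i$ is the largest number encoded by the last $q$ bits for which $f_v=1$. Thus there are $2^{q(n-q)}\ge2^{qn/2}$ such functions.

Suppose that all of them have BDDs of size at most $s$. BDDs of size at most $s$ compute at most $(s+2)(n(s+2)^2)^s$ functions. If $s\le n^2$, this number is $2^{O(s\ln n)}$, and hence $s=\Omega(qn/\ln n)$. If $s>n^2$, the same bound holds trivially.
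\end{proof}

\end{document}
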